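\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{{\mathbb R}}

\begin{document}

\title{A short proof of the Maximum Principle for sweeping systems\\ with smooth data, convex velocities and end point constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the Maximum Principle of de Pinho, Ferreira and Smirnov for sweeping systems with end point constraints. As in their theorem, the moving set is given by one nondegenerate $C^2$ inequality, the controlled field is $C^1$ in the state and has compact convex velocity sets, the cost is Lipschitz and the end point sets are closed. We shift the penalty replacing the normal cone so that the optimal trajectory solves every approximating equation exactly, and we move the residual of that equation into the cost. The result follows from the Euler--Lagrange equation by one passage to the limit. Neither Ekeland's Theorem, nor any maximum principle, nor the well-posedness of the sweeping system is used.
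\end{abstract}

\noindent{\bf Keywords:} Sweeping systems, optimal control, Maximum Principle, penalty methods.

\section{Introduction}

A sweeping process describes a point kept inside a moving set by a reaction normal to the boundary. The model goes back to Moreau's work on friction and plasticity \cite{Moreau}. The reaction is discontinuous in the state, and so the classical Maximum Principle does not apply when such a system is controlled. This paper concerns the problem
$$
(P)\left\{
\begin{array}{l}
\text{Minimize } \phi(x(T))\\[1mm]
\text{over processes $(x,u)$ satisfying}\\[1mm]
\qquad \dot x(t)\in f(t,x(t),u(t))-N_{C(t)}(x(t)),\quad u(t)\in U,\quad \text{a.e. } t\in[0,T],\\[1mm]
\qquad (x(0),x(T))\in C_0\times C_T,
\end{array}\right.
$$
where $T>0$, $\phi:\R^n\to\R$, $f:[0,T]\times\R^n\times\R^m\to\R^n$, $U\subset\R^m$ and
$$C(t)=\{x\in\R^n:\ \psi(t,x)\le 0\}.$$

Necessary conditions for problems of this kind with a free end point are found in \cite{BK}, \cite{AC}, \cite{PFS19} and \cite{HP}. The Maximum Principle for $(P)$ is due to de Pinho, Ferreira and Smirnov \cite[Theorem 4.1]{PFS21}; see also \cite{ZNS}. Their proof replaces the normal cone by the exponential penalty of \cite{PFS19}. The same penalty is used for nonsmooth moving sets in \cite{PFS23} and \cite{CZ}, while \cite{BBR} treats free end times by combining penalization with Ekeland's Theorem. The papers \cite{CZ} and \cite{BBR} also dispense with convexity of the velocity sets. We do not address those extensions.

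In \cite{PFS21} the optimal trajectory does not solve the penalized equation, and much of the work goes into repairing this. The trajectory is approximated by penalized ones, which requires a uniqueness theorem for the sweeping system, and $C_T$ is enlarged to contain their end points. Ekeland's Theorem and the nonsmooth Maximum Principle are then applied to problems depending on two parameters. These are removed by two successive limits, with the help of a calculus of normal cones to the enlarged sets.

In this paper we prove the same theorem without any of these steps. If $\hat\xi(t)\nabla_x\psi$ is the normal vector acting along the optimal trajectory, we replace the normal cone by
\begin{equation}\label{shift}
\Big(\max\Big\{0,\ \sqrt{\hat\xi(t)}+k\psi(t,x)\Big\}\Big)^2\,\nabla_x\psi(t,x).
\end{equation}
The optimal process solves the resulting equation \emph{exactly}, for every $k$. We do not impose this equation on other arcs, but add its squared residual to the cost. The end point constraints then remain as they are, a minimizer exists by weak compactness, and the adjoint arc is a multiple of the residual.

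The ingredients have a history. Shifting a penalty by a multiplier is the idea of augmented Lagrangians \cite{Rock}, applied to variational inequalities by Ito and Kunisch \cite{IK00,IK06}. Penalizing the residual is Balakrishnan's $\epsilon$-technique \cite{Bal}, and mixing finitely many controls is a device of Gamkrelidze \cite{Gam}. The two adjoint estimates in Section \ref{sec:MP} are adapted from \cite{PFS19,PFS21} and are proved here in full. Our contribution is the combination of the shift \eqref{shift} with the residual penalty, which, to our knowledge, has not been used for sweeping systems.

\section{Preliminaries}

Here we fix the notation and the hypotheses, and we construct the shifted penalty.

\medskip
\noindent{\bf Notation}

We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, $*$ for transposition, and $\nabla_x$, $\nabla_x^2$, $\partial_t$ for partial derivatives. Function spaces are taken over $[0,T]$, and $W^{1,2}$ consists of the absolutely continuous arcs with derivative in $L^2$. Integrals against a function $p\in BV$ are Riemann--Stieltjes integrals, so they count jumps at $0$ and $T$. The symbols $N^L_S$ and $\partial^L$ stand for the limiting (Mordukhovich) normal cone and subdifferential. The letter $K$ denotes positive constants, independent of $k$ and $t$, which may change from line to line.

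Besides weak compactness and the du Bois-Reymond lemma, we use three textbook facts.
\begin{itemize}
\item \emph{Filippov's lemma} \cite[Section 2.3]{Vinter}. Let $f$ and $x$ be continuous and $U$ compact. If $v$ is measurable and $v(t)\in f(t,x(t),U)$ a.e., then $v(t)=f(t,x(t),u(t))$ a.e.\ for a measurable $u$ with values in $U$.
\item \emph{Helly's theorems} \cite[Section 36]{KF}. A uniformly bounded sequence $\{p_k\}$ with uniformly bounded variations has a subsequence converging at every point of $[0,T]$ to some $p\in BV$. Along it, $\int_0^T\langle z,dp_k\rangle\to\int_0^T\langle z,dp\rangle$ for all continuous $z$.
\item \emph{Fermat's rule} \cite[Chapters 6, 8, 9]{RW}. Let $S\subset\R^n$ be closed, $\phi$ Lipschitz and $G$ of class $C^1$. If $a$ is a local minimizer of $G+\phi$ on $S$, then $-\nabla G(a)\in\partial^L\phi(a)+N^L_S(a)$. The maps $\partial^L\phi$ and $N_S^L$ have closed graphs, and $\partial^L\phi$ is bounded by the Lipschitz constant of $\phi$.
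\end{itemize}

\begin{definition}
An admissible process for $(P)$ consists of an absolutely continuous $x$ and a measurable $u$ obeying the constraints of $(P)$. An admissible process $(\hat x,\hat u)$ is a strong local minimizer if, for some $r>0$, we have $\phi(\hat x(T))\le\phi(x(T))$ for all admissible $(x,u)$ with $\max_t|x(t)-\hat x(t)|\le r$.
\end{definition}

\noindent{\bf Assumptions on the data of $\mathbf{(P)}$}
\begin{itemize}
\item[A1:] $f$ is continuous and of class $C^1$ in $x$, with $|f|\le M$ and $|\nabla_xf|\le M$ on $[0,T]\times\R^n\times U$.
\item[A2:] All the sets $f(t,x,U)$ are convex.
\item[A3:] $\psi$ is of class $C^2$ and, for some $\beta,\eta_0>0$, $|\nabla_x\psi(t,x)|>\eta_0$ whenever $\psi(t,x)\ge-\beta$.
\item[A4:] $U$ is compact.
\item[A5:] $C_0$ and $C_T$ are closed, and $C_0\subset C(0)$.
\item[A6:] $\phi$ is Lipschitz with constant $L_\phi$.
\end{itemize}
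These are the hypotheses of \cite{PFS21}, less two that we do not need: the coercivity of $\psi(t,\cdot)$ and the inclusion $C_T\subset C(T)$. By A3, the cone $N_{C(t)}(x)$ is $\{0\}$, the ray generated by $\nabla_x\psi(t,x)$, or empty, according as $\psi(t,x)$ is negative, zero or positive.

\medskip
From now on, $(\hat x,\hat u)$ is a strong local minimizer with radius $r$; for a global solution any $r$ will do. A hat on $f$, $\psi$ or their derivatives means evaluation along this process. Set
$$I_b=\{t\in[0,T]:\ \hat\psi(t)<0\},\qquad D=\{(t,x):\ t\in[0,T],\ |x-\hat x(t)|\le r\}.$$
Since $D$ is compact, we can choose $\rho>0$ such that
\begin{equation}\label{rho}
|\partial_t\psi|+M|\nabla_x\psi|\le\rho^2\eta_0^2\quad\text{on } D.
\end{equation}
Put $\hat\xi=0$ on $I_b$ and $\hat\xi=|\hat f-\dot{\hat x}|/|\nabla_x\hat\psi|$ elsewhere. Then $\hat\xi$ is measurable and
\begin{equation}\label{state}
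\dot{\hat x}(t)=\hat f(t)-\hat\xi(t)\nabla_x\hat\psi(t)\quad\text{a.e.}
\end{equation}
Every $t\notin I_b$ is a maximum point of $\hat\psi$. At almost all such $t$ the derivative of $\hat\psi$ therefore vanishes, that is, $\hat\xi|\nabla_x\hat\psi|^2=\partial_t\hat\psi+\langle\nabla_x\hat\psi,\hat f\rangle$. By A3 and \eqref{rho}, we get $0\le\hat\xi\le\rho^2$ a.e.; in particular, $\hat x$ is Lipschitz. After a change on a null set, $0\le\hat\xi(t)\le\rho^2$ and $\hat u(t)\in U$ for all $t$.

For $k=1,2,\dots$ define
$$h_k(t,x)=\Big(\max\Big\{0,\ \sqrt{\hat\xi(t)}+k\psi(t,x)\Big\}\Big)^2 .$$
This function is measurable in $t$ and $C^1$ in $x$, with $\nabla_xh_k=2k\sqrt{h_k}\,\nabla_x\psi$. For fixed $k$, both $h_k$ and $\nabla_xh_k$ are bounded on $D$. Moreover,
\begin{equation}\label{h}
h_k=0\ \text{ if }\ k\psi\le-\rho,\qquad h_k\ge\rho^2\ \text{ if }\ k\psi\ge\rho .
\end{equation}
Considering $t\in I_b$ and $t\notin I_b$ separately, we obtain the identity on which the proof rests:
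\begin{equation}\label{exact}
h_k(t,\hat x(t))=\hat\xi(t)\quad\text{for all $t$ and $k$.}
\end{equation}

\section{Approximating Family of Optimal Control Problems}

We now introduce problems with no differential constraint, show that their solutions converge to $\hat x$, and compute their first variations.

Let $u^1,u^2,\dots$ be a dense sequence in $U$ and set $g^i(t,x)=f(t,x,u^i)-f(t,x,\hat u(t))$. For $w\in\R^k$ write $s(w)=w^1+\dots+w^k$, and let $\Delta_k=\{w\in\R^k:\ w^i\ge0 \text{ for all } i,\ s(w)\le1\}$. For $w\in\Delta_k$, the vector
$$F(t,x,w)=f(t,x,\hat u(t))+\sum_{i=1}^k w^ig^i(t,x)$$
is a convex combination of points of $f(t,x,U)$. Hence A1 and A2 give
\begin{gather}
F(t,x,w)\in f(t,x,U),\qquad |F|\le M,\qquad|\nabla_xF|\le M,\label{F1}\\
|F(t,x,w)-f(t,x,\hat u(t))|+|\nabla_xF(t,x,w)-\nabla_xf(t,x,\hat u(t))|\le 4M\,s(w).\label{F2}
\end{gather}
Consider the problem
$$
(P_k)\left\{
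\begin{array}{l}
\text{Minimize } J_k(x,w)=\phi(x(T))+\dfrac12\displaystyle\int_0^T\big(k^2|e|^2+|x-\hat x|^2+s(w)^2\big)\,dt,\\[4mm]
\qquad\text{where } e=\dot x-F(t,x,w)+h_k(t,x)\nabla_x\psi(t,x),\\[2mm]
\text{over $x\in W^{1,2}$ and measurable $w:[0,T]\to\Delta_k$ satisfying}\\[2mm]
\qquad (x(0),x(T))\in C_0\times C_T,\qquad \max_t|x(t)-\hat x(t)|\le r.
\end{array}\right.
$$
The pair $(\hat x,0)$ is feasible and, by \eqref{state} and \eqref{exact}, its residual $e$ is zero. Thus $J_k(\hat x,0)=\phi(\hat x(T))$.

Problem $(P_k)$ has a solution. Indeed, along a minimizing sequence $e$, and hence $\dot x$, is bounded in $L^2$. Along a subsequence, $x$ converges uniformly and $(\dot x,w)$ converges weakly in $L^2$, and the limit is feasible. The residual is affine in $(\dot x,w)$, with coefficients that are bounded and Lipschitz in $x$ on $D$, so it also converges weakly. Weak lower semicontinuity of the $L^2$ norm shows that the limit is a minimizer.

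Fix a solution $(x_k,w_k)$, call its residual $e_k$, and set
$$s_k(t)=s(w_k(t)),\qquad \xi_k(t)=h_k(t,x_k(t)).$$
A subscript $k$ on $F$, $\psi$ or their derivatives means evaluation along $(x_k,w_k)$. Then
\begin{equation}\label{statek}
\dot x_k=F_k-\xi_k\nabla_x\psi_k+e_k,
\end{equation}
and the inequality $J_k(x_k,w_k)\le J_k(\hat x,0)$ gives
\begin{equation}\label{energy}
\frac12\int_0^T\big(k^2|e_k|^2+|x_k-\hat x|^2+s_k^2\big)\,dt\le\phi(\hat x(T))-\phi(x_k(T))\le L_\phi r .
\end{equation}

\begin{lemma}\label{lem}
We have $0\le\xi_k\le K$ and $\|\dot x_k\|_{L^2}\le K$. Along a subsequence,
$$x_k\to\hat x\ \text{uniformly},\qquad s_k\to0\ \text{a.e.},\qquad \xi_k\to\hat\xi\ \text{weakly in } L^2 .$$
\end{lemma}

\begin{proof}
By \eqref{energy}, $\|e_k\|_{L^2}\le K/k$. The function $y=\max\{0,\psi_k-\rho/k\}$ is absolutely continuous, and $y(0)=0$ because $C_0\subset C(0)$. Almost everywhere on $\{y=0\}$ we have $\dot y=0$. Almost everywhere on $\{y>0\}$, by A3, \eqref{rho} and \eqref{h},
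$$\dot y=\partial_t\psi_k+\langle\nabla_x\psi_k,F_k\rangle-\xi_k|\nabla_x\psi_k|^2+\langle\nabla_x\psi_k,e_k\rangle\le K|e_k| .$$
Hence $y\le K/k$, that is, $k\psi_k\le K$. This bounds $\xi_k$ and then, by \eqref{statek}, $\|\dot x_k\|_{L^2}$.

Pass to a subsequence such that $x_k\to x$ uniformly and $(\dot x_k,\xi_k,F_k)\to(\dot x,\xi,v)$ weakly in $L^2$. Then $\psi(t,x(t))\le0$, $\xi\ge0$ and
\begin{equation}\label{limit}
\dot x=v-\xi\nabla_x\psi(t,x)\quad\text{a.e.}
\end{equation}
If $\psi(t,x(t))<0$, then $\xi_k(t)=0$ for large $k$, by \eqref{h}. So $\xi=0$ a.e.\ on the set of such $t$. By \eqref{F1}, the functions $F(\cdot,x,w_k)$ also converge weakly to $v$, and they are $L^2$ selections of $t\mapsto f(t,x(t),U)$. The set of these selections is convex and closed, hence weakly closed, and so it contains $v$. Filippov's lemma now provides a control $u$ such that $(x,u)$ is admissible for $(P)$.

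Since $\max_t|x(t)-\hat x(t)|\le r$, the middle term of \eqref{energy} tends to $\phi(\hat x(T))-\phi(x(T))\le0$. Therefore $x=\hat x$ and $s_k\to0$ in $L^2$, and a.e.\ along a further subsequence. By \eqref{F2}, $v=\hat f$. Comparing \eqref{limit} with \eqref{state}, we get $\xi=\hat\xi$ a.e.\ outside $I_b$, while both functions vanish a.e.\ in $I_b$.
\end{proof}

In what follows, $k$ runs through this subsequence and is so large that $\max_t|x_k(t)-\hat x(t)|<r$ and $k\ge\rho/\beta$.

\begin{proposition}\label{prop}
There exist $\lambda_k>0$ and an absolutely continuous function $p_k$ satisfying
\begin{itemize}
\item[\bf(a)] (nontriviality condition) $\lambda_k+|p_k(T)|=1$;
\item[\bf(b)] (adjoint equation) $\dot p_k=A_kp_k+\nu_k\nabla_x\psi_k+\lambda_k(x_k-\hat x)$ a.e., where
$$A_k=-(\nabla_xF_k)^*+\xi_k\nabla_x^2\psi_k,\qquad \nu_k=2k\sqrt{\xi_k}\;q_k,\qquad q_k=\langle\nabla_x\psi_k,p_k\rangle;$$
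\item[\bf(c)] (maximization condition) $\langle p_k,g^i(t,x_k)\rangle\le\lambda_ks_k$ a.e.\ on $\{s_k<1\}$, for $i=1,\dots,k$;
\item[\bf(d)] (transversality condition)
$$p_k(0)\in N^L_{C_0}(x_k(0)),\qquad -p_k(T)\in\lambda_k\partial^L\phi(x_k(T))+N^L_{C_T}(x_k(T)).$$
\end{itemize}
\end{proposition}

\begin{proof}
Set $\pi=k^2e_k$ and $I(x)=J_k(x,w_k)-\phi(x(T))$. Differentiating under the integral sign, we find that the derivative of $I$ at $x_k$ in a direction $z\in W^{1,2}$ is
$$I'(x_k)z=\int_0^T\big(\langle\pi,\dot z\rangle+\langle\ell,z\rangle\big)\,dt,\qquad
\ell=A_k\pi+2k\sqrt{\xi_k}\,\langle\nabla_x\psi_k,\pi\rangle\nabla_x\psi_k+x_k-\hat x .$$
By optimality, it vanishes when $z(0)=z(T)=0$. By the du Bois-Reymond lemma, $\pi$ has an absolutely continuous representative with $\dot\pi=\ell$. Taking $\lambda_k=1/(1+|\pi(T)|)$ and $p_k=\lambda_k\pi$, we obtain (a) and (b).

For arbitrary $z$ we now have $I'(x_k)z=\langle\pi(T),z(T)\rangle-\langle\pi(0),z(0)\rangle$. Hence the $C^1$ functions
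$$G_0(a)=I\Big(x_k+\big(1-\tfrac tT\big)(a-x_k(0))\Big),\qquad G_T(a)=I\Big(x_k+\tfrac tT\,(a-x_k(T))\Big)$$
satisfy $\nabla G_0(x_k(0))=-\pi(0)$ and $\nabla G_T(x_k(T))=\pi(T)$. The point $x_k(0)$ is a local minimizer of $G_0$ on $C_0$, and $x_k(T)$ is a local minimizer of $G_T+\phi$ on $C_T$. Fermat's rule gives (d).

Finally, take a measurable $E\subset[0,T]$ and $\tau\in[0,1]$, and increase $w_k^i$ by $\tau(1-s_k)$ on $E$, leaving $x_k$ unchanged. The new pair is feasible, so the right derivative of $J_k$ at $\tau=0$ is nonnegative:
$$\int_E(1-s_k)\big(s_k-\langle\pi,g^i(t,x_k)\rangle\big)\,dt\ge0 .$$
Since $E$ is arbitrary, (c) follows.
\end{proof}

\section{Maximum Principle for $(P)$}\label{sec:MP}

It remains to let $k\to\infty$ in Proposition \ref{prop}. Lemma \ref{lem} gives $|A_k|\le K$, so the only singular term in the adjoint equation is the one containing $\nu_k$. It is controlled by two observations. First, $\nu_k$ is a nonnegative multiple of $q_k$. Second, if $\nu_k(t)\neq0$, then $\psi_k(t)>-\rho/k\ge-\beta$ by \eqref{h}, and so $|\nabla_x\psi_k(t)|>\eta_0$.

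Since $\nu_kq_k\ge0$, we have
$$\frac12\frac{d}{dt}|p_k|^2=\langle A_kp_k,p_k\rangle+\nu_kq_k+\lambda_k\langle x_k-\hat x,p_k\rangle\ge-K(1+|p_k|^2).$$
Thus $e^{2Kt}(1+|p_k(t)|^2)$ is nondecreasing, and $|p_k(T)|\le1$ implies
\begin{equation}\label{pbound}
|p_k(t)|\le K,\qquad |q_k(t)|\le K\qquad\text{for all } t.
\end{equation}
Next, $\dot q_k=|\nabla_x\psi_k|^2\nu_k+b_k$, where
$$b_k=\langle\partial_t\nabla_x\psi_k+\nabla_x^2\psi_k\,\dot x_k,\ p_k\rangle+\langle\nabla_x\psi_k,\ A_kp_k+\lambda_k(x_k-\hat x)\rangle$$
is bounded in $L^1$ by Lemma \ref{lem} and \eqref{pbound}. With $\operatorname{sign}0=0$, the two observations give
$$\frac{d}{dt}|q_k|=\dot q_k\operatorname{sign}q_k\ge\eta_0^2|\nu_k|-|b_k|\quad\text{a.e.}$$
Integrating, and then returning to the adjoint equation, we get
\begin{equation}\label{nubound}
\int_0^T|\nu_k|\,dt\le K,\qquad\int_0^T|\dot p_k|\,dt\le K .
\end{equation}

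By \eqref{pbound}, \eqref{nubound} and Helly's theorems, along a subsequence $p_k(t)\to p(t)$ for every $t$, with $p\in BV$. We may also assume that $\lambda_k\to\lambda\ge0$ and that the measures $\nu_k\,dt$ converge weakly-$*$ to a finite signed Radon measure $\eta$ on $[0,T]$. On each compact subset of the relatively open set $I_b$, \eqref{h} shows that $\xi_k$, and hence $\nu_k$, vanishes for large $k$. So $\eta$ is null in $I_b$.

We take the conclusions of Proposition \ref{prop} in turn. Condition (a) gives $\lambda+|p(T)|=1$.

Multiply (b) by a continuous function $z$ and integrate. We have $p_k\to p$ in $L^2$ and, by \eqref{F2} and Lemma \ref{lem}, $\nabla_xF_k\to\nabla_x\hat f$ boundedly and a.e. Also, $\xi_k\to\hat\xi$ weakly in $L^2$, while $\nabla_x\psi_k\to\nabla_x\hat\psi$, $\nabla_x^2\psi_k\to\nabla_x^2\hat\psi$ and $x_k\to\hat x$ uniformly. Each term therefore converges, and
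\begin{equation}\label{adjoint}
\int_0^T\langle z,dp\rangle=-\int_0^T\langle z,(\nabla_x\hat f)^*p\rangle\,dt+\int_0^T\hat\xi\,\langle z,\nabla_x^2\hat\psi\,p\rangle\,dt+\int_{[0,T]}\langle z,\nabla_x\hat\psi\rangle\,d\eta .
\end{equation}

For $t$ outside one null set, $s_k(t)\to0$ and the inequality in (c) holds for all $i\le k$ as soon as $s_k(t)<1$. For such $t$ we get $\langle p(t),g^i(t,\hat x(t))\rangle\le0$ for every $i$. Since $\{u^i\}$ is dense and $f$ is continuous, $\hat u(t)$ maximizes $\langle p(t),f(t,\hat x(t),\cdot)\rangle$ over $U$.

In (d), the subgradients of $\phi$ are bounded, so we may assume that they converge. The normal vectors then converge as well, and both inclusions pass to the limit because the graphs are closed.

One more relation comes at no cost. Since $\xi_k|q_k|=\sqrt{\xi_k}\,|\nu_k|/(2k)$, \eqref{nubound} gives $\int_0^T\xi_k|q_k|\,dt\le K/k$. As $|q_k|\to|\langle\nabla_x\hat\psi,p\rangle|$ in $L^2$, it follows that $\hat\xi\langle\nabla_x\hat\psi,p\rangle=0$ a.e.

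With $\xi=\hat\xi$, we have proved the following result.

\begin{theorem}\label{main}
Assume A1--A6. Let $(\hat x,\hat u)$ be an optimal solution of $(P)$, or only a strong local minimizer, and let $I_b=\{t\in[0,T]:\ \psi(t,\hat x(t))<0\}$.

Then there are a number $\lambda\ge0$, a function $p\in BV([0,T];\R^n)$, a finite signed Radon measure $\eta$ null in $I_b$, and a nonnegative function $\xi\in L^\infty([0,T];\R)$ vanishing on $I_b$, such that
\begin{itemize}
\item[(a)] $\lambda+|p(T)|=1$;
\item[(b)] for every $z\in C([0,T];\R^n)$,
$$\int_0^T\langle z,dp\rangle=-\int_0^T\langle z,(\nabla_x\hat f)^*p\rangle\,dt+\int_0^T\xi\,\langle z,\nabla_x^2\hat\psi\,p\rangle\,dt+\int_{[0,T]}\langle z,\nabla_x\hat\psi\rangle\,d\eta;$$
\item[(c)] for a.e.\ $t\in[0,T]$, $\ \langle p(t),f(t,\hat x(t),\hat u(t))\rangle=\max_{u\in U}\langle p(t),f(t,\hat x(t),u)\rangle$;
\item[(d)] $(p(0),-p(T))\in N^L_{C_0}(\hat x(0))\times N^L_{C_T}(\hat x(T))+\{0\}\times\lambda\,\partial^L\phi(\hat x(T))$;
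\item[(e)] $\dot{\hat x}=\hat f-\xi\nabla_x\hat\psi$ and $\xi\langle\nabla_x\hat\psi,p\rangle=0$ a.e.
\end{itemize}
\end{theorem}

Conclusions (a)--(d) give \cite[Theorem 4.1]{PFS21} in full. Condition (e) is not part of that statement, but it is known \cite{PFS23}, as is the extension to local minimizers and unbounded sets \cite{CZ,BBR}. For a free end point one may take $C_T=\R^n$, and then (a) and (d) force $\lambda>0$.

\section{Example}

The following problem shows the effect of the shift on the end point constraint.

\begin{example}
Let the state be $(x,y)\in\R^2$, and take $T=2$, $\psi=x$, $f=(u,\arctan x)$, $U=[-1,1]$, $\phi=-y$, $C_0=\{(0,0)\}$ and $C_T=\{-1\}\times\R$. Every admissible trajectory has $x\le0$, $\dot x\ge-1$ a.e.\ and $x(2)=-1$. Hence $x(t)\le\hat x(t):=\min\{0,1-t\}$, and the process with first coordinate $\hat x$ and
$$(\hat u,\hat\xi)=(1,1)\ \text{ on }[0,1],\qquad(\hat u,\hat\xi)=(-1,0)\ \text{ on }(1,2]$$
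is optimal. With the control $\hat u$, the shifted equation for the first coordinate is
$$\dot x=1-(\max\{0,1+kx\})^2\ \text{ on }[0,1],\qquad \dot x=-1-(\max\{0,kx\})^2\ \text{ on }(1,2],$$
and $\hat x$ solves it for every $k$.

Without the shift, the equation is $\dot x=\hat u-(\max\{0,kx\})^2$. Its solution from $x(0)=0$ equals $k^{-1}\tanh(kt)$ on $[0,1]$ and returns to zero at time $1+\tau_k$, where $\tau_k=k^{-1}\arctan(\tanh k)>0$. Thus $x(2)=-1+\tau_k$, and $C_T$ is missed for every $k$. An error of this kind is the reason why $C_T$ is enlarged in \cite{PFS21}.

Up to the normalization (a), the conditions of Theorem \ref{main} hold here with $\lambda=1$, $p(t)=(\arctan\hat x(t),1)$ and $\eta$ equal to Lebesgue measure on $[0,1]$.
\end{example}

\end{document}
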